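# Variational preconditioning for a model inverse Robin problem at small noise: the optimal acceptance rate and a nonlinear correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Zou approximated the hierarchical posterior of a Robin coefficient by a Gaussian and used it as an independence proposal in Markov chain Monte Carlo. We determine how far this strategy can be improved as the noise level $\sigma$ tends to zero, for a model problem on the unit square with a smooth, bounded, positive coefficient. Suppose that there are at least $\ln^2(1/\sigma)$ data and between $\ln^8(1/\sigma)$ and $1/\sigma$ unknowns. Then, with probability tending to one, the best acceptance rate of a Gaussian independence proposal is
$$\exp\Big(-(1+o(1))\frac{\ln^2(1/\sigma)}{2\pi}\Big).$$
The prior attains the same exponent. Log-concave densities do not improve it, nor do mixtures of polynomially many (in $1/\sigma$) of them. In contrast, a nonlinear correction of $O(\ln(1/\sigma))$ coefficients of each draw from a suitably linearized posterior gives an acceptance rate tending to one.

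*Keywords:* Variational method; Hierarchical Bayesian inference; Robin coefficient; Independence sampler; Lower bound

## 1. Introduction

This paper concerns the limits of Gaussian approximation for a severely ill-posed nonlinear problem in heat conduction. A Robin coefficient on an inaccessible boundary is to be recovered from Cauchy data elsewhere. Exploring the posterior probability density function (PPDF) by Markov chain Monte Carlo (MCMC) is expensive, so approximations are attractive both as substitutes and as proposals.

Jin and Zou [1] developed a variational method for hierarchical models with unknown noise level and prior precision. Their `Alg IV` treats nonlinear models by recursive linearization, following [2]. For a Robin problem with 21 unknowns and 3% noise, its Gaussian output reproduced the posterior covariance and was accepted 80% of the time as an independence proposal [1, Section 5.2.4]. They suggested it as a preconditioner for high-dimensional MCMC and asked for a theory of the nonlinear case. Gaussian approximations remain in use for Robin problems [3].

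Existing theory covers other regimes. In fixed dimension and under nondegeneracy conditions, the Laplace approximation and the best Gaussian approximation become exact as the noise vanishes [4,5]. Laplace-based importance sampling is then robust to small noise, while prior-based sampling is not [4]. Dimension-dependent error bounds for the Laplace approximation are given in [6,7]. Bohr and Nickl [8] construct log-concave approximations in growing dimension, assuming Hölder stability and a linearization that degenerates only polynomially. For the Robin problem, Rasmussen et al. [9] prove convergence rates for the posterior mean. Lower bounds for local chains from a cold start, in specially constructed regression models, appear in [10]. It is also well understood that concentration near a curved manifold hampers standard samplers [11]. We know of no earlier determination of the optimal acceptance rate over all Gaussian or log-concave proposals for a nonlinear PDE inverse problem.

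We prove three small-noise results for the model of Section 2, in which about $K=\pi^{-1}\ln(1/\sigma)$ modes are resolved.

* With at least $2K^8$ unknowns, no mixture of up to $e^{K^2}$ log-concave densities improves on the prior in the leading exponent of the acceptance rate. We find this exponent exactly (Theorem 3.1). Thus the fixed-dimensional advantage of Gaussian approximations over the prior disappears to leading order.
* With about $2K\ln^2K$ unknowns or more, every admissible fixed point of `Alg IV` with a sufficiently small noise estimate gives a wrong error bar for an explicit weighted average of the coefficient (Theorem 3.2).
* Solving $2K$ nonlinear equations per draw makes a suitably linearized posterior asymptotically exact, uniformly over discretizations with at least $2K$ unknowns (Theorem 4.1). The construction is in the spirit of randomize-then-optimize [12,13]. Our contribution is the accuracy theorem.

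Section 2 states the model. Section 3 gives the lower bounds, Section 4 the correction, and Section 5 some concluding remarks. The longer proofs are in Appendix A.

## 2. Bayesian formulation

Let $u$ be harmonic in $(0,1)^2$, with
$$\partial_nu=1\ \text{ on } x_2=0,\qquad \partial_nu=0\ \text{ on } x_1\in\{0,1\},\qquad \partial_nu+\gamma u=0\ \text{ on } x_2=1 .$$
The coefficient belongs to $\mathcal A=\{\gamma\in L^\infty(0,1):a\le\gamma\le b\}$, where $0<a<b$. The temperature is measured on the bottom side. The domain and the hidden boundary are those of [1, Example 4]. We have changed the source, flux, sensors and basis so that variables separate.

Let $e_0=1$ and $e_k=\sqrt2\cos k\pi x$, and write $f_k=\langle f,e_k\rangle$. Let $P_j$ be the orthogonal projection onto $X_j=\operatorname{span}\{e_k:k<j\}$, and let $Q_j=\mathrm{id}-P_j$. We write $\|\cdot\|$ for $L^2$, Euclidean and operator norms, and $\|f\|_{\pm1}^2=\sum_k(1+k)^{\pm2}f_k^2$.

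If $\theta=\theta(\gamma)$ is the temperature on the top side, then $u=1-x_2+\sum_kS_k\theta_k\cosh(k\pi x_2)e_k(x_1)$ with $S_k=1/\cosh k\pi$. The Robin condition becomes
$$(\Lambda+\gamma)\theta=1,\qquad \Lambda e_k=\Lambda_ke_k,\quad \Lambda_k=k\pi\tanh k\pi. \tag{1}$$
The data are noisy cosine coefficients of $u-1$ on the bottom side:
$$d_k=H_k(\gamma^\dagger)+\sigma\omega_k,\qquad H_k(\gamma)=S_k\theta_k(\gamma),\qquad 0\le k<n,$$
where the $\omega_k$ are independent standard normal variables. We write $\theta^\dagger=\theta(\gamma^\dagger)$.

The unknown is sought in $X_m$. As in [1, Example 4], the penalty is of second order. We take $Le_k=(1+k)^2e_k$, and let $\mu_\lambda$ be the Gaussian density on $X_m$ proportional to $e^{-\lambda\|L\gamma\|^2/2}$. With Gamma hyper-priors $G$, the PPDF of [1], restricted to $\mathcal A$, is
$$p(\gamma,\lambda,\tau|d)\propto 1_{\mathcal A}(\gamma)\,\tau^{n/2}e^{-\frac\tau2\|H(\gamma)-d\|^2}\mu_\lambda(\gamma)\,G(\lambda;\alpha_0,\beta_0)\,G(\tau;\alpha_1,\beta_1).$$
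Let $\Pi$ be the law of $(\gamma,\lambda)$ with density $\mu_\lambda(\gamma)G(\lambda;\alpha_0,\beta_0)$, and let $p_0$ be its $\gamma$-marginal. Integrating out $\tau$ shows that $(\gamma,\lambda)$ has posterior $Z^{-1}\ell\,d\Pi$, where
$$\ell(\gamma)=1_{\mathcal A}(\gamma)\left(\frac{2\beta_1+\|H(\gamma)-d\|^2}{2\beta_1+\sigma^2\|\omega\|^2}\right)^{-n/2-\alpha_1},\qquad Z=\int\ell\,d\Pi. \tag{2}$$
The posterior density of $\gamma$ is $p=Z^{-1}\ell p_0$.

Three scales will recur:
$$K=\Big\lceil\frac{\ln(1/\sigma)}{\pi}\Big\rceil,\qquad I=\frac{\ln^2(1/\sigma)}{2\pi}\le\frac{\pi K^2}2,\qquad M=\lceil K\ln^2K\rceil .$$

**Standing assumptions.** The true coefficient $\gamma^\dagger\in C^2[0,1]$ takes values in $(a,b)$. In particular $|\gamma_k^\dagger|\le C(1+k)^{-2}$. The parameters $\alpha_0,\beta_0,\alpha_1>0$ are fixed, and
$$0<\beta_1\le\sigma^2,\qquad n\ge K^2,\qquad m\ge2K.$$
The noise satisfies
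$$n/2\le\|\omega\|^2\le2n,\qquad \sum_{k<K}\omega_k^2\le2K,\qquad |\omega_k|\le k\ \text{ for }k\ge K, \tag{3}$$
an event of probability at least $1-Ce^{-cK}$. Finally, $\sigma$ is sufficiently small. This threshold and all constants $c,C>0$ depend only on $a,b,\gamma^\dagger,\alpha_0,\beta_0,\alpha_1$.

## 3. Limits of the variational approximation

### 3.1. The optimal acceptance rate

The independence sampler with target $p$ and proposal $q$ has stationary acceptance rate
$$\operatorname{acc}(q)=\iint\min\{p(\gamma)q(\gamma'),\,p(\gamma')q(\gamma)\}\,d\gamma\,d\gamma' .$$
Let $\operatorname{ov}(q)=\int\min\{p,q\}$, which is one minus the total variation distance. Then
$$\operatorname{ov}(q)^2\le\operatorname{acc}(q)\le\operatorname{ov}(q). \tag{4}$$
For the left inequality, replace both densities by their minimum. For the right one, integrate in $\gamma'$ first.

**Theorem 3.1.** *Under the standing assumptions the following hold.*

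(i) *Let $D\ge K^2$ be an integer and let $m\ge2D^4$. Every mixture $q$ of at most $e^D$ log-concave densities on $X_m$, however it depends on the data, satisfies*
$$\operatorname{acc}(q)\le\operatorname{ov}(q)\le e^{-I+CK\ln D}.$$

(ii) *The prior $p_0$ and the data-independent Gaussian $\mu_1$ satisfy*
$$\operatorname{acc}(p_0)\ge e^{-I-CK\ln K},\qquad \operatorname{acc}(\mu_1)\ge m^{-1}e^{-I-CK\ln K}.$$

The proof is in Appendix A.2. Taking $D=K^2$ gives, for $2K^8\le m\le1/\sigma$,
$$\sup_q\operatorname{acc}(q)=\exp\Big(-\frac{\ln^2(1/\sigma)}{2\pi}+O(K\ln K)\Big).$$
Here $q$ may range over Gaussians, over log-concave densities, or over mixtures of at most $e^{K^2}$ log-concave densities. The same formula holds for $\sup_q\operatorname{ov}(q)$.

Finer discretizations exclude larger mixtures. Take $D=\lfloor\sigma^{-\epsilon}\rfloor$ with a small fixed $\epsilon>0$. If $m\ge2\sigma^{-4\epsilon}$, then even $\exp(\lfloor\sigma^{-\epsilon}\rfloor)$ components give an acceptance rate of at most $e^{-I/2}$.

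Part (i) covers `Alg IV`, the Laplace approximation, every other choice of mean and covariance, and their truncations to $\mathcal A$. It also covers a fixed proposal $q$ used within a Gibbs sweep over $(\gamma,\lambda,\tau)$. Indeed, by concavity of the minimum, the mean overlap of $q$ with the conditional posteriors is at most $\operatorname{ov}(q)$.

The mechanism is geometric. The posterior lies in a tube of codimension $K$ whose cross-section has volume about $e^{-I}$. The unresolved modes bend the tube in every normal direction. A log-concave density is therefore either too narrow to cover the posterior, or crosses the tube transversally and loses the whole factor $e^{-I}$.

### 3.2. Error bars from recursive linearization

By [1, Eq. (13) and Algorithm 4], a fixed point of `Alg IV` has the form
$$q^*=\mathcal N\big(\tilde\gamma,(\tau^*J^TJ+\lambda^*L^TL)^{-1}\big),\qquad J=H'(\tilde\gamma),$$
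and its noise estimate $\sigma_*=(\tau^*)^{-1/2}$ satisfies
$$\|H(\tilde\gamma)-d\|^2\le(n+2\alpha_1)\sigma_*^2. \tag{5}$$
Put $\tilde\theta=\theta(\tilde\gamma)$, and consider the weighted average $\phi(\gamma)=\int_0^1\tilde\theta^2\gamma\,dx$.

**Theorem 3.2.** *There is $c_1>0$ with the following property. Let the standing assumptions hold with $m\ge2M$. Let $q^*$ be any fixed point with $\tilde\gamma\in\mathcal A$ and $\sqrt n\,\sigma_*\le c_1M^{-5}$. Then $\phi$ has standard deviation at most $\sigma_*$ under $q^*$, whereas*
$$\phi(\gamma)\ge\phi(\tilde\gamma)+c_1M^{-5}$$
*with posterior probability at least $1-2e^{-K}$.*

For example, suppose that $n\le1/\sigma$ and $\sigma_*=O(\sigma)$. Then the posterior of $\phi$ lies at least of order $\sigma^{-1}M^{-5}$ reported standard deviations above the reported mean.

**Proof.** We use the estimates of Appendix A.1. Let $\delta=\gamma-\tilde\gamma$, $w=\theta(\gamma)-\tilde\theta$ and $\mathcal E(f)=\langle(\Lambda+\gamma)f,f\rangle$. By (1), $(\Lambda+\gamma)w=-\tilde\theta\delta$. Hence
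$$w_0=\langle w,(\Lambda+\gamma)\theta\rangle=\langle(\Lambda+\gamma)w,\tilde\theta+w\rangle=-\phi(\delta)+\mathcal E(w). \tag{6}$$
This is a standard monotonicity identity, cf. [14]. It shows that the row of $J$ with index $0$ is $-\phi$. The precision of $q^*$ therefore dominates $\tau^*\phi\phi^T$, which proves the first claim.

Let $\delta_M=(P_{2M}-P_M)\delta$ and $f=\delta_M/\tilde\theta$. Then $\langle(\Lambda+\gamma)w,f\rangle=-\|\delta_M\|^2$ and $\mathcal E(f)\le C\|f\|\|f\|_1\le CM\|\delta_M\|^2$. The Cauchy–Schwarz inequality gives $\mathcal E(w)\ge c\|\delta_M\|^2/M$.

For $\lambda\le M$, the $M$ coordinates of $\delta_M$ are independent under $\mu_\lambda$, with densities at most $4M^{5/2}$. A ball of radius $t$ in $\mathbb R^M$ has volume at most $(Ct/\sqrt M)^M$. Thus, for small $c$,
$$\Pi(\lambda\le M,\ \|\delta_M\|\le cM^{-2})\le e^{-M}.$$
By Lemma A.4, for a suitable $c_1$ we have $\mathcal E(w)\ge3c_1M^{-5}$ and $|\theta_0-\theta_0^\dagger|\le K^2\sigma$ with posterior probability at least $1-2e^{-K}$. On this event, (3) and (5) give
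$$|w_0|\le(K^2+\sqrt{2K})\sigma+\sqrt{2n}\,\sigma_*\le2c_1M^{-5}.$$
The second claim follows from (6). □

## 4. Extension: a nonlinear correction

Theorem 3.1 leaves room for proposals that bend with the tube. Fix $\tilde\gamma\in\mathcal A$ and let
$$\bar\theta(\gamma)=\theta(\tilde\gamma)+\theta'(\tilde\gamma)[\gamma-\tilde\gamma].$$
Let $\bar p$ be the posterior of $\gamma$ obtained by replacing $\theta$ with $\bar\theta$ in the forward model. It is a mixture over $(\lambda,\tau)$ of the Gaussians of the linear theory, restricted to $\mathcal A$.

Draw $\chi$ from $\bar p$ and propose the solution $\gamma\in\mathcal A$ of
$$Q_{2K}\gamma=Q_{2K}\chi,\qquad P_{2K}\theta(\gamma)=P_{2K}\bar\theta(\chi). \tag{7}$$
These are $2K$ equations in $2K$ unknowns, whatever the value of $m$. By Lemma A.1 there is at most one solution. If there is none, the draw counts as a rejection.

To find the proposal density, let $J_0$ be the restriction of $P_{2K}\theta'(\tilde\gamma)$ to $X_{2K}$. It is invertible by the same lemma. Then (7) reads $\chi=\Phi(\gamma)$, where
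$$\Phi(\gamma)=\gamma+h(\gamma),\qquad h(\gamma)=J_0^{-1}P_{2K}\big(\theta(\gamma)-\bar\theta(\gamma)\big).$$
So the proposal has the sub-probability density $\hat q=(\bar p\circ\Phi)\,|\det\Phi'|$ on $\mathcal A\cap X_m$.

**Theorem 4.1.** *Let the standing assumptions hold, and let $\tilde\gamma\in\mathcal A$ satisfy*
$$\|\tilde\gamma-\gamma^\dagger\|+K^{1/2}\|\theta(\tilde\gamma)-\theta^\dagger\|_\infty\le r:=K^{-3/2}\ln^2K. \tag{8}$$
*Then*
$$\int|p-\hat q|\le CK^{-1/2}\ln^6K,\qquad \operatorname{acc}(\hat q)\ge1-CK^{-1/2}\ln^6K.$$
*Such a point can be computed from the data. With $K'=\lceil K/2\rceil$, the equations $H_k(\tilde\gamma)=d_k$, $k<K'$, have a unique solution in $\mathcal A\cap X_{K'}$, and it satisfies (8).*

The proof is in Appendix A.3.

Theorems 3.1 and 4.1 also hold when $\lambda=1$ and $\tau=\sigma^{-2}$ are fixed. The proofs are unchanged, with $\ell=e^{-\Delta/2}$ on $\mathcal A$ in Lemma A.3. In that case $\bar p$ is log-concave. For $m\ge2K^8$, the correction (7) alone therefore raises the acceptance rate from at most $e^{-(1-o(1))I}$ to $1-o(1)$.

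## 5. Concluding remarks

For the model Robin problem at small noise and fine discretization, optimizing a Gaussian independence proposal gains nothing over the prior in the leading exponent. The same is true of large log-concave mixtures. The linearized posterior nevertheless becomes asymptotically exact after a nonlinear correction of logarithmically many coefficients.

These results are asymptotic, and they do not contradict the experiment of [1] at 3% noise with 21 unknowns. We have not run numerical experiments. Nor have we shown that `Alg IV` has a fixed point satisfying (8).

Several questions remain. The threshold $m\ge2K^8$ is probably far from optimal, and the optimal exponent for $m$ proportional to $K$ is unknown to us. It would also be of interest to treat sensors adjacent to the hidden boundary, and other severely ill-posed problems such as impedance tomography.

## Appendix A. Proofs of Theorems 3.1 and 4.1

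### A.1. Preliminary estimates

The norm $\|\cdot\|_1$ is equivalent to that of the algebra $H^1(0,1)$. Thus
$$\|fg\|_{\pm1}\le C\|f\|_1\|g\|_{\pm1},\qquad \|f\|_\infty\le C\|f\|_1,\qquad \|Q_jf\|_\infty\le Cj^{-1/2}\|f\|_1 .$$
For $\gamma\in\mathcal A$ let $R=R_\gamma=(\Lambda+\gamma)^{-1}$. Since $\|R\|\le1/a$ and $\Lambda R=\mathrm{id}-\gamma R$, we have $\|Rf\|_1\le C\|f\|$. By duality, $\|Rf\|\le C\|f\|_{-1}$. By the weak maximum principle $R$ preserves positivity. As $R\gamma=1$ and $\theta=R1$, it follows that $1/b\le\theta\le1/a$.

Differentiating (1) gives
$$\theta'[\delta]=-R(\theta\delta),\qquad \theta''[\delta,\delta']=R(\delta R(\theta\delta'))+R(\delta'R(\theta\delta)),$$
and $\theta'''$ is a sum of six analogous terms. These three derivatives are bounded from $L^2$ to $H^1$, uniformly on $\mathcal A$.

**Lemma A.1.** *There is a constant $j_0$ such that, for $j\ge j_0$,*
$$\|\delta\|\le C\big(\|P_jw\|_1+\|Q_j\delta\|\big)$$
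*in both of the following cases, where $\gamma,\gamma'\in\mathcal A$: $w=\theta'(\gamma)[\delta]$; or $\delta=\gamma-\gamma'$ and $w=\theta(\gamma)-\theta(\gamma')$.*

**Proof.** In both cases $(\Lambda+\gamma)w=-\psi\delta$ with $1/b\le\psi\le1/a$. Put $f=\Lambda Q_jw$, so that
$$-\delta=\psi^{-1}(f+\Lambda P_jw+\gamma w).$$
Pairing with $f=Q_jf$ gives $a\|f\|\le\|Q_j\delta\|+C\|P_jw\|_1+C\|f\|/j$. For large $j$ the last term can be absorbed. Inserting the resulting bound for $f$ in the displayed identity proves the claim. □

**Lemma A.2.** *There is $\epsilon_0>0$ with the following property. Let $j\ge j_0$, $y\in X_j$ and $\zeta\in Q_jH^1$, and suppose that*
$$\epsilon:=j\|y-P_j\theta^\dagger\|_1+\|\zeta-Q_j\gamma^\dagger\|_1\le\epsilon_0.$$
*Then exactly one $\gamma\in\mathcal A$ satisfies $P_j\theta(\gamma)=y$ and $Q_j\gamma=\zeta$. Moreover $\|\gamma-\gamma^\dagger\|\le C\epsilon/j$.*

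**Proof.** Join $(P_j\theta^\dagger,Q_j\gamma^\dagger)$ to $(y,\zeta)$ by a segment. By Lemma A.1, a solution in $\mathcal A$ for any point of the segment is unique and satisfies $\|\gamma-\gamma^\dagger\|\le C\epsilon/j$. Hence $\|\gamma-\gamma^\dagger\|_1\le C\epsilon$, and for small $\epsilon_0$ the solution is interior to $\mathcal A$ in $L^\infty$.

By Lemma A.1, $P_j\theta'(\gamma)$ is invertible on $X_j$. The set of points of the segment with a solution is therefore open, by the implicit function theorem. It is closed by compactness of bounded sets in $X_j$, and it contains the starting point. □

In the next two lemmas, $\Theta$ is either $\theta$ or its linearization $\bar\theta$ at a point of $\mathcal A$. Both are bounded on $\mathcal A$, and Lemma A.1 applies to differences of either. Let $\ell_\Theta$ be the corresponding likelihood (2), and put
$$z_k=\frac{S_k(\Theta_k(\gamma)-\theta_k^\dagger)}{\sigma},\qquad \rho_\Theta^2=\sum_{k<K}z_k^2,\qquad \Delta_\Theta=\sum_{k<n}(z_k^2-2z_k\omega_k).$$
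We omit the subscript when $\Theta=\theta$. Since $\sigma\ge e^{-\pi K}$,
$$|z_k|\le Ce^{-\pi(k-K)}. \tag{9}$$

**Lemma A.3.** *On $\mathcal A$, $\ln\ell_\Theta$ is a $C$-Lipschitz function of $\Delta_\Theta$, and this function is the same for both models. Furthermore:*

* *$\ell_\Theta\le e^{CK}(1+\rho_\Theta^2/(12K))^{-K}$;*
* *$\ell_\Theta\ge e^{-CK}$ if $\rho_\Theta^2\le K$;*
* *$\ell_\Theta\le e^{-5K^2}$ if $\rho_\Theta\ge K^2$.*

**Proof.** We have $\ell_\Theta=(1+\Delta_\Theta/\kappa)^{-n/2-\alpha_1}$ with $\kappa=2\beta_1\sigma^{-2}+\|\omega\|^2\in[n/2,3n]$. By (3) and (9),
$$\rho_\Theta^2/2-CK\le\Delta_\Theta\le2\rho_\Theta^2+CK .$$
Since $n\ge K^2$, we have $1+\Delta_\Theta/\kappa\ge1/2$. This gives the Lipschitz property and the lower bound.

Also $1+\Delta_\Theta/\kappa\ge(1-CK/\kappa)(1+\rho_\Theta^2/(6n))$, so
$$\ell_\Theta\le e^{CK}\big(1+\rho_\Theta^2/(6n)\big)^{-n/2}.$$
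The right side decreases in $n$. Replacing $n$ by $2K$ and by $K^2$ gives the two upper bounds. □

Put $V=\prod_{k<K}(1+k)^3\sigma/S_k$. Since $e^{-\pi k}\le S_k\le2e^{-\pi k}$,
$$\ln V=-I+O(K\ln K). \tag{10}$$
Define $|\gamma|_*^2=\|LP_K\gamma\|^2+K^2\|Q_K\gamma\|_1^2$, and note that $|\gamma^\dagger|_*^2\le CK$. Let
$$\mathcal G_\Theta=\{(\gamma,\lambda):\ \gamma\in\mathcal A\cap X_m,\ \ \rho_\Theta\le K^2,\ \ \lambda|\gamma|_*^2\le2M,\ \ 1/\ln K\le\lambda\le M\}.$$

**Lemma A.4.**

(i) *The set $\mathcal T_0=\{\gamma\in\mathcal A\cap X_m:\rho^2\le K\}$ satisfies $\mu_\lambda(\mathcal T_0)\ge e^{-CK}V$ for $1\le\lambda\le2$. Consequently $Z\ge e^{-CK}V$.*

(ii) *If the event $B$ depends only on $(Q_K\gamma,\lambda)$ and $t\ge0$, then*
$$\int_{B\cap\{\lambda\|LP_K\gamma\|^2\ge t\}}\ell_\Theta\,d\Pi\le e^{CK-t/2}\,V\,\mathbb E_\Pi[\lambda^{K/2}1_B]\le e^{CK\ln K-t/2}\,V\,\Pi(B)^{1/2}.$$

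(iii) *$\int_{\mathcal G_\Theta^c}\ell_\Theta\,d\Pi\le e^{-K}Z$.*

**Proof.** Write $\xi=P_K\gamma$ and $\zeta=Q_K\gamma$. Under $\mu_\lambda$ these are independent, and $\xi$ has density
$$\Big(\frac\lambda{2\pi}\Big)^{K/2}e^{-\lambda\|L\xi\|^2/2}\prod_{k<K}(1+k)^2. \tag{11}$$
For fixed $\zeta$, the map $\xi\mapsto((1+k)\Theta_k(\xi+\zeta))_{k<K}$ is Lipschitz on the set where $\xi+\zeta\in\mathcal A$. By Lemma A.1 so is its inverse. It therefore changes volumes by a factor $e^{O(K)}$.

(i) By Markov's inequality, $\|\zeta\|_1^2\le2/K$ with probability at least $1/2$. Fix such a $\zeta$, and let $y\in X_K$ range over the box
$$|y_k-\theta_k^\dagger|\le\min\{\sigma/S_k,\,K^{-3}\}.$$
Lemma A.2 applies with $j=K$ and $\epsilon\le CK^{-1/2}$. Each $y$ thus has a preimage $\gamma\in\mathcal T_0$ with $\|\gamma-\gamma^\dagger\|\le CK^{-3/2}$, and so with $\|L\xi\|^2\le CK$.

Since $\sigma/S_k\le e^{-\pi(K-1-k)}$, the cap $K^{-3}$ shortens only $O(\ln K)$ sides of the box, each by a factor at most $K^3$. Integrating (11) over the preimages proves the first claim. The second follows from Lemma A.3 and $\Pi(1\le\lambda\le2)\ge c$.

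(ii) We have
$$\int_{\mathbb R^K}\Big(1+\frac{\|z\|^2}{12K}\Big)^{-K}dz=(12\pi K)^{K/2}\frac{\Gamma(K/2)}{\Gamma(K)}\le C^K.$$
Hence $\int\ell_\Theta\,d\xi\le e^{CK}\prod_{k<K}(1+k)\sigma/S_k$ for every $\zeta$. Together with (11), this proves the first inequality. The second follows from the Cauchy–Schwarz inequality and $\mathbb E\lambda^K\le e^{CK\ln K}$.

(iii) The region $\rho_\Theta>K^2$ contributes at most $e^{-5K^2}$. By (ii), the region $\lambda<1/\ln K$ contributes at most $e^{CK}(\ln K)^{-K/2}V$.

The variable $\lambda K^2\|\zeta\|_1^2$ is a weighted sum of independent squared standard normals, with weights at most $1$ and total weight at most $K$. By Chernoff's bound it exceeds $M$ with probability at most $e^{K/2-M/4}$. Also $\Pi(\lambda>M)\le e^{-cM}$. By (ii), these two events and the event $\lambda\|L\xi\|^2>M$ contribute at most $e^{CK\ln K-cM}V$.

By (i) and (10), each contribution is $o(e^{-K}Z)$. □

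### A.2. Proof of Theorem 3.1

Fix $D\ge K^2$, and put
$$W=D^2,\qquad N=D^4,\qquad E=\operatorname{span}\{e_k:N\le k<N+W\}\subset X_m .$$
We write $s_j$ for the $j$th largest singular value. The first lemma shows that every resolved linear functional of $\theta$ is curved along many directions of $E$.

**Lemma A.5.** *For $\gamma\in\mathcal A$ and every unit vector $\varphi\in X_K$, the Hessian of $\langle\theta(\gamma),\varphi\rangle$ on $E$ satisfies $s_{2D}\ge D^{-6}$.*

**Proof.** Let $v=R\varphi$ and $g=\theta v$. Then $\|v\|_1+\|g\|_1\le C$. From $1=\langle v,(\Lambda+\gamma)\varphi\rangle\le CK\|v\|$ we get $\|g\|\ge c/K\ge cD^{-1/2}$. The Hessian is the bilinear form
$$\langle R(\theta\delta),v\delta'\rangle+\langle R(\theta\delta'),v\delta\rangle .$$

Extend all functions evenly and 2-periodically. Any $\delta\in E$ can be written as $\operatorname{Re}(e^{i\pi Nx}\psi)$, where $\psi$ is a trigonometric polynomial of degree less than $W$ with $\|\psi\|\le C\|\delta\|$. Then $\|\theta\psi\|_{H^1}\le CW\|\delta\|$. Moreover $|\Lambda_{|N+l|}-\pi N|\le C(1+|l|)$ for all $l\in\mathbb Z$. Therefore
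$$f:=(\Lambda+\gamma-\pi N)(\theta\delta)\quad\text{satisfies}\quad\|f\|\le CW\|\delta\|.$$
Now $\pi NR(\theta\delta)=\theta\delta-Rf$. For $\delta'\in E$ we also have $\|R(v\delta')\|\le C\|\delta'\|_{-1}\le C\|\delta'\|/N$. So $\pi N/2$ times the Hessian differs from the form $\langle g\delta,\delta'\rangle$ by $O(W/N)=O(D^{-2})$ in operator norm.

The latter form has matrix $\hat g(k-l)+\hat g(k+l)$, where $\hat g(j)=\int_0^1g\cos j\pi x\,dx$. The second summand has entries $O(1/N)$, and hence norm $O(D^{-2})$. The first is a Toeplitz matrix $T$, whose operator and Frobenius norms satisfy
$$\|T\|^2\le\Big(\sum_{j\in\mathbb Z}|\hat g(j)|\Big)^2\le C\|g\|\|g\|_1\le C\|g\|,$$
$$\|T\|_F^2\ge\frac W2\sum_{|j|\le W/2}\hat g(j)^2\ge\frac W2\big(\|g\|^2-CW^{-2}\big)\ge\frac W4\|g\|^2 .$$
If $s_{2D}(T)<1/D$, these bounds give $(D\|g\|)^2/4\le CD\|g\|+1$. That is impossible for small $\sigma$, because $D\|g\|\ge c\sqrt D$. Hence the Hessian has $s_{2D}\ge\frac2{\pi N}(D^{-1}-CD^{-2})\ge D^{-6}$. □

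For a subspace $U\subset E$, a *$U$-section* of a set is its intersection with a translate of $U$.

**Lemma A.6.** *Let $\mathcal C\subset E$ be compact and convex, with diameter at most $C$. Let $F$ map $\mathcal C$ to a Euclidean space, with a $C$-Lipschitz derivative. Let $U\subset E$ be a subspace and let $0<\epsilon\le1$. Then*
$$\{x\in\mathcal C:s_j(F'(x)|_U)\ge\epsilon\}$$
*is covered by at most $W^j$ closed sets $A_i$ with the following property. For some $j$-dimensional subspace $U_i\subset U$, every $U_i$-section of $A_i$ is a union of at most $(CW/\epsilon)^j$ pieces, on each of which*
$$\|F(x)-F(x')\|\ge\frac{\epsilon}{2W}\|x-x'\|.$$

**Proof.** Fix an orthonormal basis of $U$. Let $U_i$ range over the spans of $j$ basis vectors, and put $A_i=\{x\in\mathcal C:s_j(F'(x)|_{U_i})\ge\epsilon/W\}$.

To see that these sets cover, we use the maximal-volume argument, cf. [15]. Project $F'(x)|_U$ onto its $j$ leading left singular vectors. This gives a matrix $Y$ with $j$ rows and $s_j(Y)\ge\epsilon$. Let $Y_i$ be a $j\times j$ submatrix of largest absolute determinant. By Cramer's rule, the entries of $Y_i^{-1}Y$ have modulus at most $1$. Thus $\|Y_i^{-1}Y\|\le W$ and $s_j(Y_i)\ge\epsilon/W$, so $x\in A_i$.

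In a section of $A_i$, choose a maximal $(c\epsilon/W)$-separated set. It has at most $(CW/\epsilon)^j$ points, and the balls of radius $c\epsilon/W$ about them cover the section. For small $c$, $F'$ differs on each ball by at most $\epsilon/(2W)$ from its value at the centre. Integration along segments gives the inequality. □

**Lemma A.7.** *Let $f$ be an upper semicontinuous log-concave probability density on $E$, and let $\mathcal L=\{f\ge e^{-4W}\max f\}$.*

(i) *$\int_{\mathcal L^c}f\le e^{-W}$.*

(ii) *Let $U$ be a $j$-dimensional subspace, and suppose that $\mathcal L$ contains a translate of the ball of radius $\epsilon$ in $U$. If all $U$-sections of a Borel set $A$ have volume at most $v$, then $\int_Af\le4e^4(W^2/\epsilon)^jv$.*

**Proof.** Part (i) is a standard type of level-set bound, cf. [16]. If $x_*$ is a mode, then
$$\int_{\mathcal L^c}f\le e^{-2W}\int\sqrt{f(x)f(x_*)}\,dx\le e^{-2W}\int f\Big(\frac{x+x_*}2\Big)dx=2^We^{-2W}.$$

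For (ii), let $\mathcal B\subset\mathcal L$ be the translated ball and let $t=1/W$. For $y\in\mathcal B$ and every $x$, log-concavity gives
$$f((1-t)x+ty)\ge f(x)^{1-t}\big(e^{-4W}\max f\big)^t\ge e^{-4}f(x).$$
Since $(1-t)^W\ge1/4$, it follows that $\int_Af\le4e^4\int_{(1-t)A+ty}f$. Average this over $y\in\mathcal B$. For fixed $x'$, the points $y\in\mathcal B$ with $x'\in(1-t)A+ty$ lie in a copy of a $U$-section of $A$ dilated by $(1-t)/t$. They therefore have volume at most $W^jv$. As $\mathcal B$ has volume at least $(\epsilon/W)^j$, Fubini's theorem gives the claim. □

Now fix $\gamma_\perp\in X_m\cap E^\perp$, and define
$$\mathcal C=\{x\in E:\gamma_\perp+x\in\mathcal A\},\qquad F(x)=P_K\theta(\gamma_\perp+x),\qquad \mathcal T=\{x\in\mathcal C:\rho(\gamma_\perp+x)\le K^2\}.$$
The set $\mathcal C$ is compact and convex, with diameter at most $b$.

Let $\nu_\lambda$ be the $E$-marginal of $\mu_\lambda$. For $\lambda\le K^3$ its precision is at most $K^3(2N)^4\le D^{18}$. Its conditional densities on $j$-dimensional affine subspaces are then at most $D^{9j}$. Consequently, if all sections of a set $A$ parallel to some $j$-dimensional subspace have volume at most $v$, then
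$$\nu_\lambda(A)\le D^{9j}v. \tag{12}$$

**Lemma A.8.** *For every log-concave probability density $f$ on $E$ there is a Borel set $B\subset E$ such that*
$$\nu_\lambda(B)\le D^{-D/2}\ \text{ for all }\lambda\le K^3,\qquad \int_{\mathcal T\setminus B}f\le e^{-I+CK\ln D}.$$

**Proof.** After a change on a null set, $f$ is upper semicontinuous, and the set $\mathcal L$ of Lemma A.7 is a convex body. By John's theorem [17], $\mathcal L$ contains an ellipsoid whose dilation by $W$ about its centre contains $\mathcal L$. Call a semi-axis of this ellipsoid *short* if its length is less than $D^{-13}$.

*Case 1: at least $D$ semi-axes are short.* Apply (12) along $D$ of them. This gives $\nu_\lambda(\mathcal L)\le(D^9\cdot2WD^{-13})^D\le D^{-D}$. Take $B=\mathcal L$, and use Lemma A.7(i) together with $W\ge I$.

*Case 2: fewer than $D$ semi-axes are short.* Let $U$ be the span of the other axes. Its codimension is less than $D$, and $\mathcal L$ contains a translate of the ball of radius $D^{-13}$ in $U$. Put $\epsilon=D^{-29}$ and
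$$B=\{x\in\mathcal C:s_K(F'(x)|_U)<\epsilon\}.$$

We first bound $\nu_\lambda(B)$. For a unit vector $\varphi\in X_K$, let $F_\varphi$ be the orthogonal projection onto $U$ of the gradient of $\langle F,\varphi\rangle$. Take an $\epsilon$-net of the unit sphere of $X_K$ with at most $(3/\epsilon)^K$ points. Since $\|F'\|\le C$, the set $B$ is covered by the sets $B_\varphi=\{x\in\mathcal C:\|F_\varphi(x)\|\le C\epsilon\}$, with $\varphi$ in the net.

The derivative $F_\varphi'$ is $C$-Lipschitz, and it differs from the Hessian of Lemma A.5 by an operator of rank less than $D$. Thus $s_D(F_\varphi')\ge D^{-6}$ throughout $\mathcal C$. Apply Lemma A.6 to $F_\varphi$, with the subspace $E$, $j=D$ and threshold $D^{-6}$. Each piece meets $B_\varphi$ in a set of diameter at most $CWD^6\epsilon$. Counting the sets and the pieces, we obtain from (12)
$$\nu_\lambda(B_\varphi)\le\big(W\cdot CWD^6\cdot CWD^6\epsilon\cdot D^9\big)^D\le(CD^{-2})^D\le D^{-D}.$$
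Since $D\ge K^2$, it follows that $\nu_\lambda(B)\le D^{30K-D}\le D^{-D/2}$.

Next apply Lemma A.6 to $F$, with the subspace $U$, $j=K$ and threshold $\epsilon$. The resulting sets $A_i$ cover $\mathcal C\setminus B$. The image $F(\mathcal T)$ lies in a box of volume
$$(2K^2)^K\prod_{k<K}\sigma/S_k\le e^{-I+CK\ln K}.$$
On each piece, $F$ has a $(2W/\epsilon)$-Lipschitz inverse. So every $U_i$-section of $A_i\cap\mathcal T$ has volume at most
$$(CW/\epsilon)^K(2W/\epsilon)^Ke^{-I+CK\ln K}\le e^{-I+CK\ln D}.$$
Since $U_i\subset U$, Lemma A.7(ii) applies with radius $D^{-13}$. Summing over the at most $W^K$ sets $A_i$ finishes the proof. □

**Proof of Theorem 3.1.** (i) By Lemma A.3, Lemma A.4(i) and (10),
$$1/Z\le e^{2K^2},\qquad \ell/Z\le e^{I+CK\ln K}\le e^{2K^2}. \tag{13}$$
Moreover $\Pi(\lambda>K^3)\le e^{-cK^3}$, and $\ell\le e^{-5K^2}$ where $\rho>K^2$. Hence the event that $\lambda>K^3$ or $\rho>K^2$ has posterior probability at most $e^{-2K^2}\le e^{-I}$. It therefore suffices to bound $\int\min\{p_1,q\}$, where
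$$p_1=e^{2K^2}\,1_{\mathcal A\cap\{\rho\le K^2\}}\int_0^{K^3}\mu_\lambda\,G(\lambda;\alpha_0,\beta_0)\,d\lambda .$$

Let $p_0^\perp$ and $q^\perp$ be the marginal densities of $p_0$ and $q$ on $X_m\cap E^\perp$. For almost every $\gamma_\perp$, each component of $q$ restricts on $\gamma_\perp+E$ to a finite multiple of a log-concave density, or vanishes almost everywhere there. Let $B$ be the union of the at most $e^D$ sets supplied by Lemma A.8. Use $p_1$ on $B$ and $q$ on $\mathcal T\setminus B$. Since $\mu_\lambda$ is a product over $E$ and its complement,
$$\int_E\min\{p_1,q\}(\gamma_\perp+x)\,dx\le e^{2K^2+D}D^{-D/2}\,p_0^\perp(\gamma_\perp)+e^{-I+CK\ln D}\,q^\perp(\gamma_\perp).$$
The first coefficient is at most $e^{-I}$. Both sides are measurable in $\gamma_\perp$, so no measurable choice of $B$ is needed. Integration and (4) prove (i).

(ii) By (13), $p_0\ge e^{-I-CK\ln K}p$. This gives the bound for $\operatorname{acc}(p_0)$.

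For $1-1/m\le\lambda\le1$ we have $\mu_\lambda\ge\lambda^{m/2}\mu_1\ge\mu_1/2$, and so $p_0\ge c\mu_1/m$. By Lemma A.3, $p\ge e^{-CK}\mu_1/(mZ)$ on $\mathcal T_0$. Therefore
$$\operatorname{acc}(\mu_1)\ge\frac{e^{-CK}\mu_1(\mathcal T_0)^2}{mZ}.$$
Lemma A.4 gives $\mu_1(\mathcal T_0)\ge e^{-CK}V$ and $Z\le e^{CK\ln K}V$. Now apply (10). □

### A.3. Proof of Theorem 4.1

*The linearization point.* For $k<K'$ we have $\sigma/S_k\le Ce^{-\pi K/2}$. For $\gamma\in\mathcal A$ we have
$$\|\theta(\gamma)-\theta^\dagger\|_\infty\le C\|P_{K'}(\theta(\gamma)-\theta^\dagger)\|_1+CK^{-1/2}\|\gamma-\gamma^\dagger\|. \tag{14}$$
By (3), the vector $y=(d_k/S_k)_{k<K'}$ satisfies $\|y-P_{K'}\theta^\dagger\|_1\le e^{-K}$. Lemma A.2 with $j=K'$ and $\zeta=0$ gives a unique solution $\tilde\gamma$, with $\|\tilde\gamma-\gamma^\dagger\|\le CK^{-3/2}$. By (14) it satisfies (8). From now on, $\tilde\gamma$ is any point of $\mathcal A$ satisfying (8).

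*Localization.* Let $(\gamma,\lambda)\in\mathcal G_\Theta$, where $\Theta$ is $\theta$ or $\bar\theta$. Then $\|P_{K'}(\Theta(\gamma)-\theta^\dagger)\|_1\le e^{-K}$, and $\|\Theta(\gamma^\dagger)-\theta^\dagger\|_1\le Cr^2$. Since $|\gamma|_*^2\le2M\ln K$, we also have
$$\|Q_{K'}(\gamma-\gamma^\dagger)\|_1\le CK^{-1/2}\ln^{3/2}K.$$
Lemma A.1 with $j=K'$ now gives
$$\|\gamma-\gamma^\dagger\|\le r,\qquad \|\gamma-\gamma^\dagger\|_1\le CKr.$$
As $Kr\to0$, the ball $\mathcal B(\gamma)=\{\gamma+\xi:\xi\in X_{2K},\ \|\xi\|\le r\}$ lies in $\mathcal A$.

*The correction.* By (1),
$$\theta(\gamma)-\bar\theta(\gamma)=-R_{\tilde\gamma}\big[(\theta(\gamma)-\theta(\tilde\gamma))(\gamma-\tilde\gamma)\big].$$
Lemma A.1 gives $\|J_0^{-1}y\|\le C\|y\|_1$. Hence, on $\mathcal A$,
$$\|h(\gamma)\|\le C\|\theta(\gamma)-\theta(\tilde\gamma)\|_\infty\|\gamma-\tilde\gamma\|\le C\|\gamma-\tilde\gamma\|^2,\qquad \|h'(\gamma)\|\le C\|\gamma-\tilde\gamma\|. \tag{15}$$
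If $(\gamma,\lambda)\in\mathcal G_\theta$, then $\Phi(\gamma)\in\mathcal B(\gamma)\subset\mathcal A$. If $(\chi,\lambda)\in\mathcal G_{\bar\theta}$, then $\gamma\mapsto\chi-h(\gamma)$ is a contraction of $\mathcal B(\chi)$ into itself. Its fixed point is the unique solution of (7).

Let $\mathcal G'$ consist of the pairs $(\gamma,\lambda)$, with $\gamma\in\mathcal A\cap X_m$, for which $(\gamma,\lambda)\in\mathcal G_\theta$ or $(\Phi(\gamma),\lambda)\in\mathcal G_{\bar\theta}$. We have just shown that the image of $\mathcal G'$ under $(\gamma,\lambda)\mapsto(\Phi(\gamma),\lambda)$ contains $\mathcal G_{\bar\theta}$. On $\mathcal G'$ we have
$$\Phi(\gamma)\in\mathcal A,\qquad \lambda\le M,\qquad \|\gamma-\gamma^\dagger\|\le2r,\qquad \rho(\gamma)=\rho_{\bar\theta}(\Phi(\gamma))\le K^2.$$
By (8), (14) and (15), it follows that $\|h(\gamma)\|\le CK^{-1/2}r^2$ on $\mathcal G'$.

*Comparison of densities.* Put $\varepsilon=K^{-1/2}\ln^6K$. For $(\gamma,\lambda)\in\mathcal G'$ and $\chi=\Phi(\gamma)$, we compare three factors.

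1. *Jacobian.* The operator $h'$ has rank at most $2K$ and norm at most $Cr$. So $|\ln\det\Phi'|\le CKr\le C\varepsilon$.

2. *Likelihood.* By (7), the two models give the same $z_k$ for $k<2K$. By (3), (9) and Lemma A.3, $|\ln\ell(\gamma)-\ln\ell_{\bar\theta}(\chi)|\le CKe^{-\pi K}$.

3. *Prior.* The functions $\gamma$ and $\chi$ differ by $h\in X_{2K}$, and $\sqrt\lambda\|Lh\|\le C\sqrt M\,K^{3/2}r^2\le CK^{-1}\ln^5K$. Since $\|LP_{2K}f\|\le2|f|_*$, at least one of $\sqrt\lambda\|LP_{2K}\gamma\|$ and $\sqrt\lambda\|LP_{2K}\chi\|$ is at most $C\sqrt M$. Hence $|\ln\mu_\lambda(\gamma)-\ln\mu_\lambda(\chi)|\le C\varepsilon$.

Thus $\ell\,d\Pi$ and the pull-back of $\ell_{\bar\theta}\,d\Pi$ under the injective map $\Phi$ have density ratio $1+O(\varepsilon)$ on $\mathcal G'$. By Lemma A.4(iii), $\ell\,d\Pi$ has mass at most $e^{-K}Z$ outside $\mathcal G'$, and $\ell_{\bar\theta}\,d\Pi$ has mass at most $e^{-K}Z$ outside the image of $\mathcal G'$.

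It follows that $\int\ell_{\bar\theta}\,d\Pi=(1+O(\varepsilon))Z$, and that the two unnormalized densities differ by $O(\varepsilon Z)$ in $L^1$. Normalizing and integrating out $\lambda$ gives $\int|p-\hat q|\le C\varepsilon$. The acceptance bound follows from (4), which also holds for sub-probability densities. □
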